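# CONVERGENCE FROM INSIDE WITHOUT STRICT FEASIBILITY: A CHARACTERIZATION FOR SIMULATION OPTIMIZATION WITH TAME STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulation optimization algorithm converges from inside if its solutions are eventually feasible and their objective values approach the optimum. We determine when this is possible almost surely on a box, for Hölder continuous objectives and tame constraints. Here tame means continuous and definable in a fixed o-minimal structure with a countable language, as continuous semialgebraic functions are. A collection of such problems can be solved from inside under all noise of bounded variance if and only if one countable set contains feasible, arbitrarily near-optimal points of every problem in it. Neither convexity nor strict feasibility is required. For a solvable semialgebraic family of distinct Lipschitz problems, we also find the optimal almost sure rate under normal noise at almost every parameter. The characterization fails for general smooth constraints and even for analytic ones. Our results concern simulation effort rather than computing time.

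## 1 INTRODUCTION

This paper asks when simulation can deliver solutions that are asymptotically optimal and exactly feasible. We study the problem

$$
\begin{aligned}
&\underset{\theta\in\Theta}{\text{Maximize}} && f(\theta)=E[u_0(\theta,Y)]\\
&\text{subject to} && g_j(\theta)=E[u_j(\theta,Y)]\le 0,\quad j=1,\dots,m,
\end{aligned}\tag{1}
$$

where $\Theta=[0,1]^s$ and $Y$ is a random element. The functions $f$ and $g=(g_1,\dots,g_m)$ are continuous and can only be observed with noise. Write $p=(f,g)$ for a problem, $F(p)$ for its feasible set (assumed nonempty), and $f^*(p)$ for its optimal value. Define the loss

$$
\Delta(p,\theta)=\begin{cases}f^*(p)-f(\theta),&\theta\in F(p),\\ +\infty,&\text{otherwise.}\end{cases}
$$

An algorithm reporting $\theta_n$ after $n$ replications *converges from inside* if $\Delta(p,\theta_n)\to0$.

For discrete decision spaces, Nagaraj and Pasupathy (2013) and Park and Kim (2015) developed search methods for stochastic constraints, and the latter explicitly accommodate constraints that bind at the optimum. For continuous spaces without stochastic constraints, Zhou and Spall (2026) obtained almost sure rates for random search. For smooth problems with stochastic constraints, Jin, Gao, and Lam (2026) proved rates of convergence to stationarity. Work on probability-one constraints, or on problems without Slater's condition, typically controls the amount or frequency of violation (Fercoq et al. 2019; Liu 2019; Yu, Lee, and Lee 2026).

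The work closest to ours is that of Hu and Andradóttir (2014). Their Adaptive Search with Discarding and Penalization (ASDP) converges from inside almost surely and needs no continuity. It works by tightening the constraints, so it requires strictly feasible points with values arbitrarily close to the optimum. This excludes equality constraints, complementarity conditions, and requirements that a failure probability or expected shortfall be zero. Their experiments also show slower convergence when the optimum is on the boundary. This raises two questions: which problems can be solved from inside at all, and how fast?

We answer both questions under a tameness assumption, defined in Section 3.

- With tame constraints and Hölder objectives, the only obstruction to convergence from inside is a failure of countability (Theorem 1). When this obstruction is present, every algorithm has probability zero, under normal noise, of ever reaching some fixed accuracy on some problem.
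- For solvable semialgebraic families of distinct Lipschitz problems, a deterministic modulus gives the optimal almost sure rate under normal noise at almost every parameter (Theorem 2).
- One algorithm attains the rate $\sqrt{\log\log n/n}$ on all tame Lipschitz problems that satisfy a constraint qualification (Theorem 3).
- Smoothness cannot replace tameness, and no algorithm has both our guarantee and that of ASDP (Theorem 4).

Several ingredients come from earlier work. Using the first unrefuted hypothesis in a list goes back to Gold (1967). Testing with finitely many errors, and its link with Baire category, were developed by Cover (1973) and Dembo and Peres (1994). We also use robust counterparts (Ben-Tal and Nemirovski 1998) and medians of means (Nemirovsky and Yudin 1983). Our rate theorem is in the spirit of the moduli of Donoho and Liu (1991) and the iterated-logarithm bound of Farrell (1964). Tameness has been used to obtain constraint qualifications for perturbed problems (Bolte, Hochart, and Pauwels 2018) and rates for sample average approximation (Nguyen, Westerhout, and Guo 2026). We use it to obtain exact feasibility for the unperturbed problem.

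Section 2 describes the algorithm. Section 3 states and proves the results, Section 4 works out examples, and Section 5 concludes.

## 2 THE MDRP ALGORITHM

We begin with notation. Let $|\cdot|$ be the maximum norm and $\|\cdot\|$ the supremum norm over $\Theta$. Let $x_1,x_2,\dots$ enumerate the rational points of $\Theta$. A *rational cube* is a closed axis-parallel cube with rational corners and positive side. The symbol $\asymp$ means that a ratio stays between two positive constants. Set

$$t_n=\sqrt{\log\log n/n}.$$

A *model* is a nonempty set of problems that is compact under $\|\cdot\|$. A model $Q$ is *stable* if, for every $p\in Q$ and $\varepsilon>0$, some $\theta$ satisfies $\Delta(p',\theta)\le\varepsilon$ for all $p'\in Q$ sufficiently close to $p$. Only perturbations within $Q$ are considered, so a model can be stable even if none of its problems has a strictly feasible point.

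Model Discarding with Robust Penalization (MDRP) takes a countable list of stable models. A *hypothesis* is a pair $(Q,h)$, where $Q$ is a listed model and $h$ is a positive integer that serves as an error tolerance. The algorithm discards hypotheses that the data contradict and optimizes against the first one that remains.

**Algorithm 1** Model Discarding with Robust Penalization (MDRP).

Arrange the hypotheses in a sequence. For $k=1,2,\dots$, do the following.

1. For each $i\le k$, simulate $\lceil 8(i+2\log k)\rceil$ batches of $4^{k-i}$ replications at $x_i$.
2. Let $y_{i,k}$ be the coordinatewise median of the batch means, rounded to the nearest multiple of $2^{-k}$.
3. Discard $(Q,h)$ if the following set is empty:
$$\mathcal C_k(Q,h)=\{p'\in Q:\ |p'(x_i)-y_{i,l}|\le h2^{i-l}\text{ for all }1\le i\le l\le k\}.$$
4. Select the first hypothesis not discarded, and call its set $\mathcal C_k$.
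5. Report a minimizer $\hat\theta_k$ of $W_k(\theta)=\sup_{p'\in\mathcal C_k}\Delta(p',\theta)$ until the next iteration is complete.

Step 4 is well defined because every model fits finitely many observations when $h$ is large. The minimum in Step 5 is attained because $W_k$ is lower semicontinuous. Each decision depends on finitely many rational numbers, so any fixed rule for breaking ties is measurable.

The first $k$ iterations use $\asymp 4^k\log k$ replications. Hence, if $k$ iterations are complete after $n$ replications, then

$$\theta_n=\hat\theta_k\quad\text{and}\quad 2^{-k}\asymp t_n.\tag{2}$$

## 3 CONVERGENCE ANALYSIS

Fix an o-minimal expansion of the real ordered field with a countable language. That is, fix countably many functions and relations, including $+$, $\times$, and $<$. Call a set *definable* if it is described by a first-order formula in these symbols with arbitrary real coefficients. O-minimality means that each definable subset of $\mathbb R$ is a finite union of points and intervals. A map is *tame* if it is continuous and its graph is definable.

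Semialgebraic sets form such a structure, and the exponential function may be added (Wilkie 1996). There is also one such structure containing $E[u(\theta,Y)]$ for every bounded semialgebraic $u$ and every finite vector $Y$ of independent uniform random numbers. Indeed, when their coefficients are treated as variables, these expectations form countably many families. Each family is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (Comte, Lion, and Rolin 2000; van den Dries and Miller 1994), so together they generate a structure of the required kind.

We use two assumptions.

**Assumption 1** Replications at any one point $\theta$ are independent and have mean $p(\theta)$. Their coordinates have variance at most $\sigma^2$, for an unknown constant $\sigma<\infty$ that does not depend on $\theta$.

**Assumption 2** The constraint map $g$ is tame. The objective $f$ is Hölder continuous or tame.

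Assumption 1 permits common random numbers across points. Under Assumption 2, neither a formula for $g$ nor a Hölder exponent for $f$ needs to be known. In negative results, algorithms may be adaptive and randomized, and we use *standard normal noise*: each replication returns $p(\theta)$ plus an independent $\mathcal N(0,I)$ vector.

Call a set $D\subseteq\Theta$ *adequate* for $p$ if

$$\sup\{f(\theta):\theta\in D\cap F(p)\}=f^*(p).$$

Our main result follows.

**Theorem 1** Let $\mathcal P$ be any collection of problems satisfying Assumption 2. The following are equivalent.

(a) Some algorithm converges from inside almost surely (a.s.) on every $p\in\mathcal P$, under all noise satisfying Assumption 1.

(b) Under standard normal noise, some algorithm satisfies $P_p(\Delta(p,\theta_n)\le\varepsilon\text{ for some }n)>0$ for all $p\in\mathcal P$ and $\varepsilon>0$.

(c) Some countable set $D$ is adequate for every $p\in\mathcal P$.

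In (a), one may use MDRP with a list that depends only on $D$ and the structure.

The rational points are adequate whenever an optimal solution lies in the closure of the interior of $F(p)$, even if a constraint vanishes throughout $F(p)$. A single algorithm therefore solves all such problems that satisfy Assumption 2.

Next we consider rates. For a family $\{p_a:a\in A\}$ with $A\subseteq\mathbb R^r$, define

$$\omega_a(t)=\inf_{\theta\in\Theta}\ \sup\{\Delta(p_{a'},\theta):a'\in A,\ |a'-a|\le t\}.$$

For rational $\gamma>0$, let $A_\gamma$ be the set of $a$ such that $\omega_a(t)\asymp t^\gamma$ as $t\downarrow0$.

**Theorem 2** Let $A\subseteq\mathbb R^r$ be open, with $r\ge1$. Let $\{p_a:a\in A\}$ be a definable family of distinct problems, each Lipschitz in $\theta$, that satisfies condition (c) of Theorem 1.

(a) Under Assumption 1, MDRP with a suitable list converges from inside a.s. on every $p_a$. For each $\gamma$ and almost every $a\in A_\gamma$,
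$$\limsup_{n\to\infty}\Delta(p_a,\theta_n)/t_n^\gamma<\infty\quad\text{a.s.}$$

(b) Under standard normal noise, every algorithm satisfies, for each $\gamma$ and almost every $a\in A_\gamma$,
$$\limsup_{n\to\infty}\Delta(p_a,\theta_n)/t_n^\gamma>0\quad\text{a.s.}$$

(c) If the family is semialgebraic, then for almost every $a$, either $a$ belongs to some $A_\gamma$ or the algorithm in (a) is eventually exactly optimal a.s.

The algorithm in Theorem 2 is given the family. The next result does not need this information. Define the cost of tightening the constraints by

$$\psi_p(t)=f^*(p)-\sup\{f(\theta):g_j(\theta)\le-t\text{ for all }j\},$$

with $\sup\emptyset=-\infty$. The assumptions of ASDP require $\psi_p(t)\to0$ as $t\downarrow0$.

**Theorem 3** Suppose Assumption 1 holds and let $D$ be countable. There is one list for which MDRP has the following property. On every tame Lipschitz problem $p$ for which $D$ is adequate, it converges from inside a.s., and there is an a.s. finite random $C$ such that

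$$\Delta(p,\theta_n)\le Ct_n+\psi_p(Ct_n)\quad\text{for all large }n.$$

Suppose that all active constraints decrease at least linearly along some segment in $\Theta$ starting at an optimal solution. Then $\psi_p(t)=O(t)$, and the loss is $O(t_n)$ in every dimension. Theorem 2 with $f=\theta$ and $g=\theta-a$ shows that this order cannot be improved in general.

Our last theorem shows the limits of Theorem 1.

**Theorem 4** The rational points are adequate for every problem in each collection below. Nevertheless, under standard normal noise, no algorithm has $\Delta(p,\theta_n)\to0$ in probability throughout the collection.

(a) $s=1$, $f=\theta$, and $g$ is convex, infinitely differentiable, and zero on $[0,1/2]$.

(b) $s=2$, $f=-\theta_1$, and the constraints are $\pm(\theta_2-\varphi(\theta_1))\le0$. Here $\varphi$ is entire, maps $[0,1]$ into itself, and is rational at $1,1/2,1/3,\dots$.

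(c) $s=1$, $f=\theta$, $g$ is continuous, and either $\psi_p(t)\to0$ or $g$ is piecewise linear with rational nodes and rational values at the nodes.

The problems in (b) are definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$, so the countability of the language cannot be dropped. By (c), an algorithm with the guarantee of ASDP cannot also handle all piecewise linear problems with rational data.

### 3.1 Behavior of the Algorithm

**Lemma 1** Suppose Assumption 1 holds and $p$ belongs to a listed model. Then a.s. MDRP selects the same hypothesis $(Q,h)$ for all large $k$. For these $k$, we have $p\in\mathcal C_k$ and

$$|p'(x_i)-p(x_i)|\le 2h2^{i-k}\quad\text{for all }p'\in\mathcal C_k,\ i\le k.\tag{3}$$

Moreover, $\operatorname{diam}\mathcal C_k\to0$ and $\Delta(p,\hat\theta_k)\le\min W_k\to0$.

*Proof.* By Chebyshev's inequality, a coordinate of a batch mean has error exceeding $2\sigma2^{i-k}$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-i}k^{-2}$. These bounds are summable over $i$ and $k$. Hence a.s. there is an integer $h_0$ such that

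$$|y_{i,k}-p(x_i)|\le h_02^{i-k}\quad\text{for all }1\le i\le k.$$

Some hypothesis is therefore never discarded. Let $(Q,h)$ be the first one. Its finitely many predecessors are eventually discarded.

The sets $\mathcal C_k(Q,h)$ are nonempty, compact, and decreasing, so their intersection contains some $p'$. For each $i$, we have $p'(x_i)=\lim_k y_{i,k}=p(x_i)$. By continuity, $p'=p$. Thus the intersection is $\{p\}$. This gives (3), and compactness gives $\operatorname{diam}\mathcal C_k\to0$. Finally, $\min W_k\to0$ because $Q$ is stable. ∎

Compactness of $\Theta$ implies that $f^*(p)$ is upper semicontinuous in $p$. This gives a test for stability.

**(S)** A model $Q$ is stable if, for each $p\in Q$ and $\varepsilon>0$, some $\theta$ with $\Delta(p,\theta)<\varepsilon$ is feasible for all $p'\in Q$ near $p$.

### 3.2 Generic Parameters

We use the following standard facts (van den Dries 1998).

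- Definable sets are finite unions of $C^1$ cells, and a definable map is $C^1$ on the cells of some decomposition. A coordinate projection maps each $r$-dimensional cell homeomorphically onto an open subset of $\mathbb R^r$.
- A definable subset of $\mathbb R^r$ has empty interior exactly when its dimension is below $r$, and exactly when it has measure zero. Boundaries of definable sets have empty interior. The dimensions of base and fibers add.
- Definable functions of one variable are piecewise monotone. Within a definable family, the number of pieces is bounded.
- A point can be chosen definably from each nonempty member of a definable family of sets, and from each class of a definable equivalence relation.

These decompositions and choices require no new real coefficients.

Fix a countable set of real numbers containing the coordinates of all points of $D$. Call an object *named* if it is definable using only these numbers as coefficients. There are countably many named sets. Every tame map belongs to a named family of continuous maps, obtained by turning its coefficients into parameters.

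Call $a\in\mathbb R^r$ *generic* if it lies in no named set with empty interior. Almost every point is generic, as is the single point of $\mathbb R^0$. The facts above give the following principle.

**(G)** If $a$ is generic, then every named set containing $a$ is a neighborhood of $a$. Every named function defined at $a$ is $C^1$ near $a$.

The next two lemmas, like Lemmas 6 and 7 below, are of a kind familiar in o-minimal geometry. We prove the forms that we need.

**Lemma 2** Let $\phi$ belong to a named family $\{\phi_b:b\in B\}$ of continuous maps on $\Theta$. There are a named open set $A\subseteq\mathbb R^r$, a named continuous map $\iota:A\to B$, and a generic $a\in A$ such that the maps $\phi_{\iota(a')}$, $a'\in A$, are distinct and $\phi=\phi_{\iota(a)}$.

*Proof.* Choose a named set $B_0\subseteq B$ containing exactly one parameter for each member of the family. Let $b\in B_0$ be the parameter of $\phi$. Among the named cells in $B_0$ that contain $b$, take one of least dimension $r$. Project it homeomorphically onto an open set $A\subseteq\mathbb R^r$. Let $\iota$ be the inverse map and $a$ the image of $b$. If $a$ lay in a named set with empty interior, then $b$ would lie in a named cell in $B_0$ of smaller dimension. ∎

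**Lemma 3** Let $\{\phi_{a'}\}$ be a named family of continuous maps on $\Theta$, and let $a$ be a generic parameter. Then $a'\mapsto\phi_{a'}$ is continuous under $\|\cdot\|$ on a neighborhood of $a$.

*Proof.* Given a rational $\varepsilon>0$, choose a rational $\delta>0$ such that $|\phi_a(\theta)-\phi_a(\theta')|\le\varepsilon$ whenever $|\theta-\theta'|\le\delta$. By (G), the same holds for $\phi_{a'}$ when $a'$ is near $a$. Take a finite $\delta$-net of rational points $x$. Each map $a'\mapsto\phi_{a'}(x)$ is continuous at $a$, so $\|\phi_{a'}-\phi_a\|\le3\varepsilon$ for $a'$ near $a$. Thus $a$ is a point of continuity. The set of such points is named, and (G) applies again. ∎

For a named family $\{g_{a'}\}$ of constraint maps with an open parameter set, let $F(a')$ be the feasible set and define

$$R(a')=\{\theta:\theta\in F(a'')\text{ for all }a''\text{ in some neighborhood of }a'\}.$$

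The next observation takes the place of strict feasibility.

**Lemma 4** If $a$ is generic, then $D\cap F(a)\subseteq R(a)$.

*Proof.* For $\theta\in D\cap F(a)$, the set $\{a':\theta\in F(a')\}$ is named and contains $a$. Apply (G). ∎

By Lemma 2, every tame constraint map, however degenerate, is generic in one of countably many families. Within that family, its feasible points in $D$ remain feasible under small perturbations.

### 3.3 Proof of Theorem 1

We first record a change-of-measure bound for standard normal noise. Let $\Lambda$ be the likelihood ratio of $p'$ to $p$ after $n$ replications of any algorithm. Conditioning on one replication at a time gives $E_p\Lambda^2\le\exp\{n(m+1)\|p-p'\|^2\}$. Let $E$ be an event determined by these replications and the algorithm's own randomization. The Cauchy–Schwarz inequality yields

$$
\begin{aligned}
P_{p'}(E)^2&\le P_p(E)\,e^{n(m+1)\|p-p'\|^2},\\
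|P_{p'}(E)-P_p(E)|^2&\le e^{n(m+1)\|p-p'\|^2}-1.
\end{aligned}\tag{4}
$$

Clearly (a) implies (b).

*(b) implies (c).* Let $P_0$ be the law of the algorithm on the identically zero problem, and define a probability measure on $\Theta$ by

$$q=\sum_{n\ge1}2^{-n}P_0(\theta_n\in\cdot).$$

Fix $p\in\mathcal P$ and $\varepsilon>0$. By (b) and (4), the set $\{\theta:\Delta(p,\theta)\le\varepsilon\}$ has positive $q$-measure. Cover $\Theta$ by finitely many cubes on which $f$ varies by at most $\varepsilon$. One of them, say $V$, meets that set in positive measure. Then $V\cap F(p)$ is definable, has positive $q$-measure, and consists of points with loss at most $2\varepsilon$.

It remains to find a countable set meeting every definable subset of $\Theta$ of positive $q$-measure. The definable sets form countably many families, one for each formula. Each family has finite Vapnik–Chervonenkis dimension (Laskowski 1992) and a Borel membership relation. Hence, for an independent sample from $q$, empirical frequencies converge to their probabilities uniformly over each family a.s. (Vapnik and Chervonenkis 1971; Dudley 1999). Take $D$ to be a sample sequence for which this holds in all the families.

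*(c) implies (a).* The objectives allowed by Assumption 2 are covered by countably many compact sets $\mathcal H\subseteq C(\Theta)$. This follows from the Arzelà–Ascoli theorem for Hölder functions, and from Lemmas 2 and 3 for tame functions.

For each such $\mathcal H$, each named family $\{g_{a'}\}$ with an open parameter set, and each rational cube $U$ in that set, form

$$Q=\Big\{(f',g_{a'}):\ f'\in\mathcal H,\ a'\in U,\ \max_{F(a')}f'=\sup_{R(a')}f'\Big\}.\tag{5}$$

List those of these countably many sets that are stable models. By Lemma 1, it suffices to show that each $p=(f,g)\in\mathcal P$ belongs to one of them.

By Lemma 2, we may write $g=g_a$, with $a$ generic in a named family of distinct maps. Since $D$ is adequate, Lemma 4 shows that $R(a)\ne\emptyset$ and $\sup_{R(a)}f=f^*(p)$. By (G), $R(a')\ne\emptyset$ for $a'$ near $a$. Apply Lemma 3 to the family

$$\big(g_{a'},\ \operatorname{dist}(\cdot,F(a')),\ \operatorname{dist}(\cdot,R(a'))\big).$$

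We obtain a rational cube $U\ni a$ on which $g_{a'}$ is continuous in $a'$, and on which $F(a')$ and the closure of $R(a')$ are continuous in the Hausdorff metric.

Choose $\mathcal H\ni f$. Both sides of the equality in (5) are continuous on $\mathcal H\times U$. Hence $Q$ is compact, and it contains $p$.

The map $a'\mapsto g_{a'}$ is continuous and injective on the compact set $U$. Thus problems in $Q$ near $(f',g_{a'})$ have parameters near $a'$. By (5), $R(a')$ contains points of arbitrarily small loss, and each of them is feasible for all sufficiently close problems in $Q$. By (S), $Q$ is stable. ∎

### 3.4 Upper Bounds on the Rate

When the objective is also tame, finite-dimensional models suffice.

**Lemma 5** Let $p$ belong to a named family of problems, and let $D$ be adequate for $p$. Take $\iota$ and $a$ from Lemma 2. On every sufficiently small rational cube $U\ni a$, the map $a'\mapsto p_{\iota(a')}$ is continuous and its image is a stable model.

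*Proof.* Consider the parameters $a'$ for which the supremum of the objective over $R(a')$ equals the optimal value. They form a named set, which contains $a$ by Lemma 4. By (G), this set contains every sufficiently small $U$. Lemma 3 gives continuity on $U$. As the map is injective, it is a homeomorphism onto its image, and (S) applies. ∎

The next lemma shows that finitely many design points determine a generic parameter locally. Sontag (2002) proved a related identification result for analytic families.

**Lemma 6** Let $\{\phi_{a'}\}$ be a named family of distinct continuous maps on $\Theta$. Suppose $a\in\mathbb R^r$ is generic and $\phi_a$ is Lipschitz. There are $K,L<\infty$ such that, for all $a',a''$ near $a$,

$$|a'-a''|\le L\max_{i\le K}|\phi_{a'}(x_i)-\phi_{a''}(x_i)|,\qquad \|\phi_{a'}-\phi_{a''}\|\le L|a'-a''|.\tag{6}$$

*Proof.* The case $r=0$ is trivial, so let $r\ge1$.

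*First inequality.* Every coordinate of $a'\mapsto\phi_{a'}(x_i)$ is $C^1$ near $a$. If the gradients of these functions at $a$ span $\mathbb R^r$, the inverse function theorem gives the result.

Suppose instead that their span has dimension $r'<r$. Choose $r'$ of the functions with independent gradients. Append $r-r'$ coordinates of $a'$ to obtain a named local diffeomorphism, and use it to reparametrize. The point $a$ remains generic, and the derivative of $\phi_{a'}(x_i)$ in the last coordinate now vanishes at $a$ for every $i$.

Let $Z(a')$ be the set of $\theta$ at which this derivative of $\phi_{a'}(\theta)$ fails to exist or is nonzero. Since $Z(a)$ contains no rational point, it has empty interior. By (G), so does $Z(a')$ for all $a'$ on a short segment $I$ through $a$ in the last coordinate direction.

The set $\{(a',\theta):a'\in I,\ \theta\in Z(a')\}$ therefore has dimension at most $s$. Consequently, every $\theta$ outside a set of dimension at most $s-1$ belongs to $Z(a')$ for only finitely many $a'\in I$. For such $\theta$, the map $a'\mapsto\phi_{a'}(\theta)$ is continuous on $I$ by Lemma 3 and has zero derivative off a finite set, so it is constant. These $\theta$ are dense. Hence $\phi_{a'}=\phi_a$ on $I$, contradicting distinctness.

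*Second inequality.* By (G), the maps $\phi_{a'}$ with $a'$ near $a$ share a Lipschitz constant $L_0$. Fix a coordinate vector $e$. For $a'$ near $a$ and small $u>0$, make a named choice of a point $\theta(a',u)$ that maximizes $|\phi_{a'+ue}-\phi_{a'}|$. The named map

$$\Psi(a',u)=\big(\theta(a',u),\ \phi_{a'}(\theta(a',u))\big)$$

is bounded. Inserting $\phi_{a'+ue}(\theta(a'+ue,u))$ and using the triangle inequality gives

$$\|\phi_{a'+ue}-\phi_{a'}\|\le(1+L_0)\,|\Psi(a'+ue,u)-\Psi(a',u)|.\tag{7}$$

Take a named cell decomposition on whose cells $\Psi$ is $C^1$. The generic point $a$ lies in an open base cell, and the cell directly above $u=0$ over this base is open. Hence $\Psi$ is $C^1$ on $U\times(0,u_0)$ for some rational cube $U\ni a$ and rational $u_0>0$.

On segments parallel to $e$, each coordinate of $\Psi(\cdot,u)$ has a uniformly bounded number of monotone pieces. Thus $\int_U|\partial_e\Psi(a',u)|\,da'$ is bounded in $u$. By piecewise monotonicity, the limit

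$$\lambda(a')=\lim_{u\downarrow0}|\partial_e\Psi(a',u)|$$

exists in $[0,\infty]$. By Fatou's lemma, it is finite almost everywhere. The named set $\{\lambda=\infty\}$ thus has empty interior, so $\lambda(a)<\infty$.

Choose rational $C,u_1>0$ such that $|\partial_e\Psi(a,u)|\le C$ for all $0<u<u_1$. By (G), this also holds for all $a'$ near $a$. The right side of (7) is then at most $(1+L_0)Cu$ for $a'$ near $a$ and small $u$. Changing one coordinate at a time completes the proof. ∎

*Proof of Theorem 2(a) and (c).* Include the coefficients defining the family among the named numbers. List all stable models $\{p_{a'}:a'\in S\}$ such that $S\subseteq A$ is named and compact and $a'\mapsto p_{a'}$ is continuous on $S$. By Lemma 5, with $S=\iota(U)$, these models cover the family. Lemma 1 gives convergence from inside.

Now let $a$ be generic. The model finally selected is homeomorphic to its parameter set $S$, so the parameters of the members of $\mathcal C_k$ converge uniformly to $a$. By (3) and (6), they are eventually within $2Lh2^{K-k}$ of $a$. Therefore

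$$\Delta(p_a,\hat\theta_k)\le\min W_k\le\omega_a(2Lh2^{K-k})$$

for large $k$, and (2) proves (a).

For generic $a$, Lemmas 3 and 4 and upper semicontinuity of $f^*$ give $\omega_a(t)\to0$. If the family is semialgebraic, so is $\omega_a$. By Puiseux expansion, it either vanishes for small $t$ or has order $t^\gamma$ for a rational $\gamma>0$. Together with the last display, this proves (c). ∎

*Proof of Theorem 3.* List all stable models $Q=\{p_{a'}:a'\in U\}$ that arise from a named family and a rational cube and that satisfy, for some $K$ and $L$,

$$\|p'-p''\|\le L\max_{i\le K}|p'(x_i)-p''(x_i)|\quad\text{for all }p',p''\in Q.$$

By Lemmas 5 and 6, each problem in the statement belongs to a listed model. Lemma 1 gives convergence from inside. By (3), for large $k$ every member of $\mathcal C_k$ is within $\eta_k=2Lh2^{K-k}$ of $p$.

Suppose $\psi_p(\eta_k)<\infty$, and let $\theta^\circ$ maximize $f$ subject to $g_j\le-\eta_k$ for all $j$. This point is feasible for every member of $\mathcal C_k$. With $v_k=\sup_{p'\in\mathcal C_k}f^*(p')$, we have

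$$v_k-f(\hat\theta_k)-\eta_k\le W_k(\hat\theta_k)\le W_k(\theta^\circ)\le v_k-f(\theta^\circ)+\eta_k.$$

Hence $\Delta(p,\hat\theta_k)\le2\eta_k+\psi_p(\eta_k)$, and this bound is trivial if $\psi_p(\eta_k)=\infty$. The result follows from (2), since $\psi_p$ is nondecreasing. ∎

### 3.5 The Lower Bound on the Rate

**Lemma 7** For every definable family of sets $X\subseteq[0,1]^r$, there is an integer $M\ge2$ with the following property. When $[0,1]^r$ is divided into $M^r$ congruent closed cubes, each $X$ either contains one of them or is disjoint from one of them.

*Proof.* Let $\rho(X)$ be the supremum of the sides of cubes in $[0,1]^r$ that lie in $X$ or in its complement. It suffices to show that $\inf_X\rho(X)>0$. If not, choose members $X_u$ definably with $\rho(X_u)<u$ for $0<u<1$.

For each point $z$, there is a largest $\delta(z)\in(0,1]$ such that the truth value of $z\in X_u$ is constant for $0<u<\delta(z)$. By cell decomposition, there is a closed cube on which $\delta$ is continuous and this truth value is constant. On that cube, $\delta$ is bounded away from zero. For all small $u$, the cube therefore lies in $X_u$ or in its complement, a contradiction. ∎

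*Proof of Theorem 2(b).* By (G) and Lemma 6, each generic point of $A_\gamma$ lies in a rational cube $U\subseteq A$, of side $\ell_0$, such that for some $\kappa,L>0$,

$$\omega_a(t)\ge\kappa t^\gamma\quad\text{and}\quad\|p_a-p_{a'}\|\le L|a-a'|\qquad(a,a'\in U,\ 0<t\le\ell_0).$$

There are countably many rational cubes, so it suffices to prove the claim for almost every $a\in U$.

Let $X(\theta,\varepsilon)=\{a\in U:\Delta(p_a,\theta)\le\varepsilon\}$. Intersect these sets with arbitrary subcubes of $U$, rescale to the unit cube, and take $M$ from Lemma 7 for the resulting family. Divide $U$ into nested grids, where a cube of *level* $k$ has side $\ell_k=\ell_0M^{-k}$. Put

$$\varepsilon_k=\frac\kappa2\Big(\frac{\ell_{k+1}}2\Big)^\gamma,\qquad n_k=\Big\lfloor\frac{\log k}{3(m+1)L^2\ell_k^2}\Big\rfloor.$$

Then $\varepsilon_k\asymp t_{n_k}^\gamma$. No cube of level $k+1$ lies in $X(\theta,\varepsilon_k)$, because its center $c$ would satisfy $\omega_c(\ell_{k+1}/2)\le\varepsilon_k$. Hence, for every $\theta$, every cube of level $k$ has a subcube of level $k+1$ that is disjoint from $X(\theta,\varepsilon_k)$.

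Let $P$ be the law under which $a$ is uniform on $U$ and the algorithm is run on $p_a$. Let $J_k$ be the a.s. unique cube of level $k$ that contains $a$. Fix a large $N$, and for $k\ge N$ define

$$E_k=\{J_{k+1}\cap X(\theta_{n_k},\varepsilon_k)=\emptyset\},\qquad H_k=\bigcap_{N\le j<k}E_j^c.$$

Let $\tilde P_k$ be the law under which $a$ is still uniform, but the observations come from the problem at the center of $J_k$. By (4) and Jensen's inequality, any event $E$ determined by $a$ and the run up to time $n_k$ satisfies

$$\tilde P_k(E)^2\le k^{1/3}P(E),\qquad P(E)^2\le k^{1/3}\tilde P_k(E).\tag{8}$$

Under $\tilde P_k$, condition on $J_k$ and the run up to time $n_k$. These determine $H_k$ and $\theta_{n_k}$, while $J_{k+1}$ remains uniform among the $M^r$ subcubes of $J_k$. Thus $\tilde P_k(E_k\cap H_k)\ge M^{-r}\tilde P_k(H_k)$. Using both parts of (8), we get

$$P(E_k\cap H_k)\ge k^{-1/3}M^{-2r}\tilde P_k(H_k)^2\ge M^{-2r}\,\frac{P(H_k)^4}{k}.$$

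The events $E_k\cap H_k$ are disjoint, so $\sum_kP(H_k)^4/k<\infty$. Since $P(H_k)$ is nonincreasing, it tends to zero. As $N$ was arbitrary, $E_k$ occurs infinitely often $P$-a.s. On $E_k$ we have $\Delta(p_a,\theta_{n_k})>\varepsilon_k$, and Fubini's theorem completes the proof. ∎

### 3.6 Proof of Theorem 4

The rational points are adequate in each case. In (a), the feasible set is a nondegenerate interval. In (b), use the points $(1/j,\varphi(1/j))$. In (c), either strictly feasible points approach the optimum or the optimum is rational.

All three impossibility claims follow from one argument. Let $Z$ be completely metrizable and let $z\mapsto p_z$ be continuous. Suppose an algorithm has $\Delta(p_z,\theta_n)\to0$ in probability for all $z$ in a residual set $Z_0$. Define

$$Z_N=\{z:P_{p_z}(\theta_n\in F(p_z))\ge2/3\text{ for all }n\ge N\},\qquad N\ge1.$$

If $z_l\to z$, then $\limsup_lF(p_{z_l})\subseteq F(p_z)$. Together with (4) and Fatou's lemma, this shows that $Z_N$ is closed. The sets $Z_N$ cover $Z_0$, so by Baire's theorem one of them contains a nonempty open set $O$.

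Let $z\in O\cap Z_0$ and $\varepsilon>0$, and let $z_l\in O$ satisfy $\|p_{z_l}-p_z\|\to0$. Choose $n\ge N$ with $P_{p_z}(\Delta(p_z,\theta_n)\le\varepsilon)>1/2$. By (4), we also have $P_{p_z}(\theta_n\in F(p_{z_l}))>1/2$ for large $l$. Hence

$$F(p_{z_l})\cap\{\theta:\Delta(p_z,\theta)\le\varepsilon\}\ne\emptyset\quad\text{for large }l.\tag{9}$$

We contradict (9) in each case.

*(a)* Let $Z=Z_0$ be the stated set of functions, which is closed in $C^\infty[0,1]$. Extend a member of $O$ by zero to the left and shift it slightly to the right. This gives $g\in O$ with optimal value greater than $1/2$. Take $\chi\in Z$ positive on $(1/2,1]$. The functions $g+\chi/l$ converge to $g$ and have feasible set $[0,1/2]$, contradicting (9) for small $\varepsilon$.

*(b)* Let $Z=Z_0$ be the product over $j\ge1$ of the discrete spaces $\{z_j\in\mathbb Q:|z_j|<1/(4\cdot j!)\}$, and put

$$\varphi_z(x)=\frac12+\sum_{j\ge1}z_j\prod_{1\le i<j}(x-1/i).$$

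Each $\varphi_z$ has the stated properties, and $z\mapsto\varphi_z$ is continuous into $C[0,1]$. For $z\in O$, there is $J\ge1$ such that changing coordinates beyond the $J$th keeps $z$ in $O$. A small nonzero rational change in $z_{J+1}$ changes $\varphi_z$ by a uniformly small amount, and changes its value at every point of $[0,1/J)$. This contradicts (9) for $\varepsilon<1/J$.

*(c)* Let $Z=\{g\in C[0,1]:g(0)=-1,\ g(1)=1\}$, and let $Z_0$ consist of its members that are in the stated collection. The condition $\psi_p(t)\to0$ says that

$$\max\{\theta:g(\theta)\le0\}-\sup\{\theta:g(\theta)<0\}=0.$$

The left side is nonnegative and upper semicontinuous in $g$, so the condition defines a $G_\delta$ set. This set contains all piecewise linear members of $Z$ with rational nodes and nonzero rational values there. These are dense, so $Z_0$ is residual.

Choose such a function in $O$, and let $x$ be its last zero. For a small rational $\eta>0$, replace it on $[x+\eta,x+3\eta]$ by two linear pieces that keep the endpoint values and meet at height zero at $x+2\eta$. The resulting $g$ lies in $O\cap Z_0$, and its optimal solution $x+2\eta$ is isolated in the feasible set. That point is infeasible for $g+\theta(1-\theta)/l$, contradicting (9) for $\varepsilon<2\eta$. ∎

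## 4 EXAMPLES

We now apply the results to four kinds of problems. Moduli are stated for small $t$. Optimal rates are meant in the sense of Theorem 2, with $a\in(0,1)$.

**Probability-one constraints.** Let $f=\theta$ and $g=E[(\theta-Y)^+]=((\theta-a)^+)^2/2$, where $Y$ is uniform on $[a,a+1]$. No point is strictly feasible, so the convergence theorem for ASDP does not apply. Here $\omega_a(t)=2t$, and the optimal rate from inside is $t_n$.

**Equality constraints.** Consider the constraint $\theta_2=a$ on $[0,1]^2$, with any Hölder objective. Different values of $a$ give disjoint feasible sets. By Theorem 1, convergence from inside is possible exactly when the set of possible values of $a$ is countable.

More generally, let $D$ be the set of points with algebraic coordinates. It is dense in every semialgebraic set $V\subseteq\Theta$ defined over $\mathbb Q$. Thus $D$ is adequate whenever an optimal solution lies in the closure of the interior of $F(p)\cap V$ relative to some such $V$. This covers faces of the box, complementarity sets, and isolated algebraic optima. The algorithm need not be told $V$.

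**A polynomial price for exact feasibility.** Let $f=-\theta_1$ and $g=|\theta_2-a|-\theta_1^d$, with an integer $d\ge2$. Then $\omega_a(t)=t^{1/d}$, so the optimal rate from inside is $t_n^{1/d}$. In contrast, estimate $a=g(0,0)$ by a sample mean $\hat a_n$, truncated to $[0,1]$. The point $(0,\hat a_n)$ has the optimal objective value and violates the constraint by only $O(t_n)$ under normal noise.

**The quadratic test problem.** Give the test problem of Hu and Andradóttir (2014) an unknown center $a$: maximize $100-(\theta-a)^2$ subject to $\theta-a\le b$ on $[-10,10]$, which can be rescaled to $[0,1]$. For $b=5$, we have $\omega_a(t)=t^2$. For $b=0$, the best robust choice is $\theta=a-t$, so $\omega_a(t)=4t^2$. The optimal rate is $\log\log n/n$ in both cases. In this family, placing the optimum on the boundary does not change the best achievable order.

## 5 CONCLUSION

For tame constraints and Hölder objectives on a box, almost sure convergence from inside is possible exactly when one countable set is adequate for all problems under consideration. For solvable semialgebraic families of distinct Lipschitz problems, the optimal rate under normal noise at almost every parameter has the order of the robust loss at radius $\sqrt{\log\log n/n}$. Without tameness, the characterization fails even for analytic constraints.

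The guarantees are asymptotic, with constants that depend on the problem and the sample path. MDRP enumerates models and solves global robust problems, and we make no claim that it is computationally efficient. Finding efficient algorithms with the same guarantees for particular constraint classes remains open.
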